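# A topological lower bound for the limiting behavior of weighted central paths in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under strict complementarity, a weighted central path in semidefinite programming may approach the optimal set as slowly as $\sqrt\mu$, whereas Cholesky paths with diagonal weights are analytic at $\mu=0$. We show that the good behavior cannot be made uniform by any continuous symmetrization that has the eigenvalues of $XS$ and defines unique weighted centers, unless the weight is a multiple of the identity.

For every strictly complementary problem with a nontrivial optimal partition and every $\mu\in(0,1]$, some rotation of the data puts the weighted center at distance of order $\sqrt\mu$ from the optimal set. For an explicit problem with a rank-one solution, a random rotation does so with probability at least $c\mu^{d/2}$, where $d$ is the largest multiplicity of an eigenvalue of the weight. The supremum of the $k$-th derivative of this path exceeds a large $t$ with probability at least $c_kt^{-d/(2k-1)}$. Cholesky paths with suitably ordered diagonal weights attain these exponents. For weights with distinct eigenvalues, we obtain the same matching bounds for every rank between $1$ and $n-1$.

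**Key words:** Semidefinite programming, weighted central path, analyticity, error bounds, Stiefel–Whitney classes.

**AMS subject classification:** 90C51, 90C22, 55R40

## 1 Introduction

Let $S^n$ be the space of real symmetric matrices of order $n\ge2$, and let $S^n_{++}$ be the cone of positive definite ones. We write $X\bullet Y=\operatorname{tr}(X^TY)$, and $\|\cdot\|$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. The lower Cholesky factor of $X\succ0$ is $L_X$.

The problems under study are

$$\min\{\mathbf C\bullet X:\ \mathbf A^i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},\tag{P}$$

$$\max\{b^Ty:\ \textstyle\sum_i y_i\mathbf A^i+S=\mathbf C,\ S\succeq0\}.\tag{D}$$

A weight $W\succ0$, perturbations $\Delta b,\Delta\mathbf C$ and a symmetrization $\Phi:S^n_{++}\times S^n_{++}\to S^n$ determine a weighted central path through

$$\mathbf A^i\bullet X=b_i+\mu\Delta b_i\quad(i=1,\dots,m),\qquad X\succ0,\tag1$$

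$$\textstyle\sum_i y_i\mathbf A^i+S=\mathbf C+\mu\Delta\mathbf C,\qquad S\succ0,\tag2$$

$$\Phi(X,S)=\mu W.\tag3$$

The usual choices are the AHO, square root and Cholesky factor maps

$$\Phi_1=(XS+SX)/2,\qquad\Phi_2=X^{1/2}SX^{1/2},\qquad\Phi_3=L_X^TSL_X .$$

Along a weighted path in linear programming, the products $x_is_i/\mu$ equal the prescribed weights. We call $\Phi$ *spectral* if it has the corresponding property: $\Phi(X,S)$ has the same eigenvalues as $XS$. The maps $\Phi_2$ and $\Phi_3$ are spectral. So are their dual versions, the square of the Nesterov–Todd scaled variable, and every map $P^TSP$ with $PP^T=X$. The map $\Phi_1$ is not.

Existence and uniqueness of the paths were established in [10, 1, 15]. Under strict complementarity, the central path is analytic at $\mu=0$ [3], and so are the AHO paths [11, 6]. Lu and Monteiro [5] proved that square root paths are analytic in $\sqrt\mu$, and that their derivatives in $\mu$ can be unbounded. Trnovská and Halická [16] proved analyticity in $\sqrt\mu$ for Cholesky paths. Working in a basis adapted to the optimal partition, they showed that such a path is analytic in $\mu$ exactly when $W$ is block diagonal. Chua [2] proved that Cholesky paths with diagonal weights are analytic in every basis.

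These results leave open whether the $\sqrt\mu$ behavior is a defect of two particular maps. Chua's theorem even suggests that a good choice of $\Phi$ and $W$ might give estimates independent of the basis. Uniform estimates matter for algorithms. For example, the recent higher-order method of [9], which follows reparametrized AHO paths, is analyzed under a uniformity assumption in addition to analyticity.

We show that no such choice exists among spectral maps. Let $\Phi$ be continuous and spectral, let the weighted centers be unique, and let $W$ not be a multiple of $I$. We assume no smoothness and no invariance of $\Phi$.

* **The worst rotation (Theorem 3.1).** For every strictly complementary problem with a nontrivial optimal partition, the worst distance to the optimal set over all rotations of the data has order exactly $\sqrt\mu$. For an explicit family of problems $(T_r)$, we find the exact worst size of the off-diagonal block. It is the same for all $\Phi$.
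* **A random rotation (Theorem 4.1).** Let $d$ be the largest multiplicity of an eigenvalue of $W$. For $(T_r)$, whose solution has rank $r$, and for $r\le n-d$, the distance has order $\sqrt\mu$ with probability at least $c\mu^{d/2}$. Hence the constant in an $\mathcal O(\mu)$ error bound has infinite $d$-th moment. For a weight with distinct eigenvalues it has infinite mean.
* **Sharpness (Theorem 5.1).** Cholesky paths with diagonal weights attain these exponents when $d=1$. They also attain them when $r=1$ and the weights are suitably ordered.

The closest earlier negative results concern one symmetrization or one search direction at a time [5, 16, 13], or badly placed points in a neighborhood of the central path [4]. We know of no earlier lower bound valid for all spectral symmetrizations.

We use the normalized matrices of [14, 5, 16], and the proof has two phases. Phase I, in Section 3, is a degree argument on $SO(n)$. Phase II, in Section 4, shows that uniqueness of the centers forces a modulus of continuity in the rotation at scale $\sqrt\mu$. It then finds bad rotations on every member of a family of projective spaces. Section 5 contains the upper bounds.

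## 2 Preliminaries

The following assumptions hold throughout.

**Assumption 2.1** *There is an optimal pair $(X^*,S^*)$ with $X^*S^*=0$ and $X^*+S^*\succ0$, and $r=\operatorname{rank}X^*$ satisfies $0<r<n$. Conditions (1) and (2) have a solution $(X^1,S^1)$ for $\mu=1$.*

**Assumption 2.2** *The map $\Phi$ is continuous and spectral, and $W\succ0$ is not a multiple of $I$.*

**Assumption 2.3** *For every $\mu\in(0,1]$, every subspace $\mathcal L\subseteq S^n$ and all $X^0,S^0\succ0$, equation (3) has exactly one positive definite solution with $X\in X^0+\mathcal L$ and $S\in S^0+\mathcal L^\perp$.*

Assumption 2.3 says that weighted centers are well defined for all strictly feasible problems. It holds for $\Phi_2$ and $\Phi_3$ when $W$ is close to a multiple of $I$ [10], and for $\Phi_3$ with any diagonal weight (Lemma 5.1).

Let $w_1,\dots,w_n$ be the eigenvalues of $W$, let $D=\operatorname{diag}(w_1,\dots,w_n)$, and let $d<n$ be their largest multiplicity. The letters $c,C$ denote positive constants that depend only on the problem, including $X^1,S^1$, and on the $w_i$. They never depend on $\Phi$, on $\mu$ or on a rotation.

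We write the problem in an orthonormal basis whose first $r$ vectors span the range of $X^*$, and partition matrices as

$$M=\begin{pmatrix}M_B&M_V\\M_V^T&M_N\end{pmatrix},\qquad M_B\in S^r .$$

Every optimal pair has the form $X=\operatorname{diag}(X_B,0)$, $S=\operatorname{diag}(0,S_N)$. With $\mathcal L=\{H:\mathbf A^i\bullet H=0\ \forall i\}$, the equations in (1) and (2) read

$$X\in(1-\mu)X^*+\mu X^1+\mathcal L,\qquad S\in(1-\mu)S^*+\mu S^1+\mathcal L^\perp .\tag4$$

For $Q\in SO(n)$, let $(X_Q(\mu),S_Q(\mu))$ be the unique positive definite solution of (4) and

$$\Phi(QXQ^T,QSQ^T)=\mu W .$$

This is the weighted center of the problem with data rotated by $Q$, written in the original basis. Let $e_Q(\mu)$ be its distance to the optimal set, and put

$$K(Q)=\sup_{0<\mu\le1}\frac{e_Q(\mu)}{\mu},\qquad\Lambda_k(Q)=\sup_{0<\mu\le1}\Big\|\frac{d^kX_Q}{d\mu^k}(\mu)\Big\| .$$

We set $\Lambda_k=\infty$ if the path is not $C^k$.

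Our explicit problems are

$$\min\{\operatorname{tr}X:\ X_B=I_r,\ X\succeq0\},\tag{$T_r$}$$

with $\Delta b=0$, $\Delta\mathbf C=0$ and $X^1=S^1=I$. Dual feasible matrices have the form $S=\operatorname{diag}(S_B,I)$. The unique optimal pair is $X^*=\operatorname{diag}(I,0)$, $S^*=\operatorname{diag}(0,I)$. The rotated problem depends on $Q$ only through the subspace $\mathcal B=Q(\mathbb R^r\times\{0\})$.

Put $\rho=\sqrt\mu$ and $\Omega_\rho=\operatorname{diag}(I_r,\rho I_{n-r})$, and define

$$\tilde X=\Omega_\rho^{-1}X\Omega_\rho^{-1},\qquad\tilde S=\mu^{-1}\Omega_\rho S\Omega_\rho,\qquad\beta=\big(\|\tilde X_V\|^2+\|\tilde S_V\|^2\big)^{1/2}.$$

Then (4) becomes

$$\tilde X\in\hat X(\rho)+\mathcal L_\rho,\qquad\tilde S\in\hat S(\rho)+\mathcal L_\rho^\perp,\tag5$$

where $\mathcal L_\rho=\Omega_\rho^{-1}\mathcal L\,\Omega_\rho^{-1}$ and

$$\hat X(\rho)=\begin{pmatrix}(1-\rho^2)X_B^*+\rho^2X_B^1&\rho X_V^1\\\rho (X_V^1)^T&X_N^1\end{pmatrix},\qquad\hat S(\rho)=\begin{pmatrix}S_B^1&\rho S_V^1\\\rho (S_V^1)^T&(1-\rho^2)S_N^*+\rho^2S_N^1\end{pmatrix}.$$

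Both matrices are positive definite for all $\rho\in[-1,1]$, including $\rho=0$. For $a\in(0,1)$, let $\mathcal K_a=\{Z\in S^n:aI\preceq Z\preceq a^{-1}I\}$.

**Lemma 2.1** *There is $a\in(0,1)$, depending only on the problem and the $w_i$, such that $\tilde X_Q,\tilde S_Q\in\mathcal K_a$ for all $Q$ and all $\mu\in(0,1]$. Moreover,*

$$\rho\beta\le e_Q(\mu)\le C(\mu+\rho\beta).\tag6$$

*Proof.* The matrix $\tilde X\tilde S$ has eigenvalues $w_i$. Orthogonality in (5) gives

$$\tilde X\bullet\hat S+\hat X\bullet\tilde S=\operatorname{tr}W+\hat X\bullet\hat S.\tag7$$

This bounds $\tilde X$ and $\tilde S$ from above. The identity $\det\tilde X\det\tilde S=\det W$ then bounds them from below.

The first inequality in (6) holds because optimal matrices have zero $V$-blocks. For the second, put $\varepsilon=\mu+\rho\beta$. The matrix $\operatorname{diag}(X_B,0)$ is within $C\varepsilon$ of $X$, and hence of $X^*+\mathcal L$. It is therefore within $C\varepsilon$ of a matrix $Y$ in the nonempty affine set $(X^*+\mathcal L)\cap\{\operatorname{diag}(Y_B,0):Y_B\in S^r\}$. Since $X_B\succeq aI$, for small $\varepsilon$ the matrix $Y$ is positive semidefinite, and so optimal. The same argument applies to $S$. For larger $\varepsilon$, the inequality follows from boundedness. ■

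**Lemma 2.2** *Fix $\mu\in(0,1]$. The solution set of (3) is a graph $S=\mu G(X)$, where $G:S^n_{++}\to S^n_{++}$ is continuous and*

$$(X-X')\bullet(G(X)-G(X'))<0\qquad\text{for }X\ne X'.\tag8$$

*The center $(X_Q(\mu),S_Q(\mu))$ is continuous in $Q$.*

*Proof.* Assumption 2.3 with $\mathcal L=\{0\}$ gives the graph, and it is closed in $S^n_{++}\times S^n_{++}$. Since $XG(X)$ has eigenvalues $w_i$, the map $G$ takes compact sets into compact subsets of $S^n_{++}$. Thus $G$ is continuous.

If the left side of (8) vanished, uniqueness would fail for $\mathcal L=\operatorname{span}(X-X')$. The pairs $X\ne X'$ form a connected set, so the sign is constant. For $X'=2X$ the value is $-\frac12\operatorname{tr}W$, which proves (8).

Continuity in $Q$ follows from Lemma 2.1 and uniqueness. ■

**Lemma 2.3** *Let $M:S^n_{++}\to S^n$ be continuous, with eigenvalues $w_1,\dots,w_n$ at every point. Then $M=FDF^T$ for a continuous map $F:S^n_{++}\to SO(n)$.*

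*Proof.* The eigenspaces form vector bundles over the contractible space $S^n_{++}$, so they have continuous orthonormal bases. If the resulting matrix has determinant $-1$, change the sign of one column. ■

## 3 Phase I: the worst rotation

### 3.1 Every Cholesky weight occurs in some basis

**Proposition 3.1** *Let $\mu\in(0,1]$, and let $W'\in S^n$ have the same eigenvalues as $W$. There is $Q\in SO(n)$ such that $(X,S)=(X_Q(\mu),S_Q(\mu))$ satisfies $L_X^TSL_X=\mu W'$.*

*Proof.* By Lemma 2.3, we can write $Z^{1/2}G(Z)Z^{1/2}=F(Z)DF(Z)^T$. For $Q\in SO(n)$ and $Z\succ0$, put

$$f(Q,Z)=(L_{Q^TZQ})^{-1}Q^TZ^{1/2}F(Z).$$

This matrix is continuous in $(Q,Z)$, has positive determinant and satisfies $ff^T=I$.

Let $Z_Q=QX_QQ^T$, so that $S_Q=\mu Q^TG(Z_Q)Q$. At the point $(Q,Z_Q)$ we have $f=f^{-T}=L_{X_Q}^TQ^TZ_Q^{-1/2}F(Z_Q)$. Hence

$$L_{X_Q}^TS_QL_{X_Q}=\mu f(Q,Z_Q)\,D\,f(Q,Z_Q)^T.$$

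Replacing $Z_Q$ by $(1-\tau)Z_Q+\tau I$, $0\le\tau\le1$, deforms the map $Q\mapsto f(Q,Z_Q)$ into $Q\mapsto Q^TF(I)$. The latter is a diffeomorphism of the closed connected manifold $SO(n)$. The former therefore has degree one modulo 2, and is onto. Finally, $W'=fDf^T$ for some $f\in SO(n)$. ■

### 3.2 The distance to the optimal set

**Theorem 3.1** *Under Assumptions 2.1–2.3,*

$$c\sqrt\mu\le\max_{Q\in SO(n)}e_Q(\mu)\le C\sqrt\mu\qquad(0<\mu\le1).$$

*In particular, $K$ is unbounded. For the problem $(T_r)$,*

$$\max_{Q\in SO(n)}\|(X_Q(\mu))_V\|_2=\big(\sqrt{w_{\max}}-\sqrt{w_{\min}}\big)\sqrt\mu .\tag9$$

*Proof.* The upper bound follows from Lemma 2.1. For the lower bound, write

$$L_{\tilde X}=\begin{pmatrix}L_B&0\\L_V^T&L_N\end{pmatrix},\qquad L_V=L_B^{-1}\tilde X_V .$$

Since $L_X=\Omega_\rho L_{\tilde X}$, the matrix $W'=L_X^TSL_X/\mu$ equals $L_{\tilde X}^T\tilde SL_{\tilde X}$. As in [16],

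$$W'_V=L_B^T\tilde S_VL_N+L_V\tilde S_NL_N,\qquad W'_N=L_N^T\tilde S_NL_N .\tag{10}$$

Lemma 2.1 gives $\|W'_V\|\le C\beta$. Because $W$ is not a multiple of $I$, there is a matrix $W'$ with eigenvalues $w_i$ and $W'_V\ne0$. Fix one. For each $\mu$, Proposition 3.1 then provides a rotation with $\beta\ge c$, and (6) gives the lower bound.

For $(T_r)$ we have $L_B=I$, $\tilde S_V=0$ and $\tilde S_N=I$. So (10) gives

$$\tilde X_V\tilde X_V^T=W'_V(W'_N)^{-1}(W'_V)^T=W'_B-Y^{-1},\qquad Y=\big((W')^{-1}\big)_B .$$

Put $p=w_{\min}$ and $q=w_{\max}$. From $W'+pq(W')^{-1}\preceq(p+q)I$ we obtain the Shisha–Mond bound [12]

$$W'_B-Y^{-1}\preceq(p+q)I-pqY-Y^{-1}\preceq(\sqrt q-\sqrt p)^2I .$$

Equality in norm holds if $W'$ is diagonal apart from one $2\times2$ block that joins an index of $B$ to an index of $N$, has eigenvalues $p,q$, and has $N$-entry $\sqrt{pq}$. Proposition 3.1 realizes this $W'$, which proves (9). ■

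## 4 Phase II: a random rotation

Theorem 3.1 alone would allow the bad rotations to form a set of arbitrarily small measure. We now show that uniqueness of the centers prevents this.

### 4.1 Stability of the normalized centers

The next lemma makes (8) quantitative. Its proof uses a local form of Minty's parametrization of monotone graphs [8].

**Lemma 4.1** *Let $G:S^n_{++}\to S^n_{++}$ be continuous, satisfy (8), and have $\det(XG(X))$ constant. Suppose that $X_i$ and $S_i=G(X_i)$ lie in $\mathcal K_a$ for $i=0,1$. Then*

$$\big(\|X_1-X_0\|^2+\|S_1-S_0\|^2\big)^2\le C_{a,n}\,\big|(X_1-X_0)\bullet(S_1-S_0)\big|,$$

*where $C_{a,n}$ depends only on $a$ and $n$.*

*Proof.* Let $X_0\ne X_1$. Denote the midpoints by $\bar X,\bar S$, and put

$$\eta=-\tfrac14(X_1-X_0)\bullet(S_1-S_0)>0.$$

If $\sqrt\eta>a/2$, the claim follows from boundedness. Otherwise $\bar X-Z\succeq(a/2)I$ for all $Z\in S^n$ with $\|Z\|\le\sqrt\eta$.

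Apply (8), in its weak form, to the pairs $(X_0,\bar X-Z)$ and $(X_1,\bar X-Z)$, and average. The result is

$$Z\bullet\big(\bar S-G(\bar X-Z)\big)\le\eta .$$

So the continuous map $h(Z)=Z-\bar S+G(\bar X-Z)$ satisfies $Z\bullet h(Z)\ge0$ on the sphere $\|Z\|=\sqrt\eta$. By Brouwer's theorem it has a zero $Z$ in the ball, and then $G(\bar X-Z)=\bar S-Z$.

The function $\psi(X,S)=\log\det X+\log\det S$ thus takes the same value at $(X_0,S_0)$, at $(X_1,S_1)$ and at $(\bar X-Z,\bar S-Z)$. It is strongly concave with modulus $a^2$ on $\mathcal K_a^2$ and Lipschitz on $\mathcal K_{a/2}^2$. Consequently

$$\frac{a^2}8\big(\|X_1-X_0\|^2+\|S_1-S_0\|^2\big)\le\psi(\bar X,\bar S)-\psi(\bar X-Z,\bar S-Z)\le C'_{a,n}\sqrt\eta .\qquad ■$$

**Proposition 4.1** *If $\mu\in(0,1]$ and $\|Q-Q'\|_2\le\varepsilon\sqrt\mu$, then*

$$\|\tilde X_Q-\tilde X_{Q'}\|+\|\tilde S_Q-\tilde S_{Q'}\|\le C\varepsilon^{1/4}.$$

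*Proof.* By Lemma 2.1, we may assume that $\varepsilon$ is small. Put $T=Q\Omega_\rho$ and $\tilde G(Z)=T^TG(TZT^T)T$. This map satisfies the hypotheses of Lemma 4.1.

Let $R=\Omega_\rho^{-1}Q^TQ'\Omega_\rho$. Then $\|R-I\|_2\le\varepsilon$ and $TR=Q'\Omega_\rho$. Hence the graph of $\tilde G$ contains both

$$(\tilde X_Q,\tilde S_Q)\qquad\text{and}\qquad(R\tilde X_{Q'}R^T,\ R^{-T}\tilde S_{Q'}R^{-1}).$$

The second point is within $C\varepsilon$ of $(\tilde X_{Q'},\tilde S_{Q'})$, so both points lie in $\mathcal K_{a/2}^2$. By (5),

$$(\tilde X_Q-\tilde X_{Q'})\bullet(\tilde S_Q-\tilde S_{Q'})=0 .$$

The corresponding inner product for the two graph points is therefore at most $C\varepsilon$ in absolute value. Lemma 4.1 completes the proof. ■

### 4.2 An obstruction on projective spaces

For the rest of this section the problem is $(T_r)$, with $1\le r\le n-d$. For fixed $\mu$, the rotated center $QX_QQ^T$ and the number $\beta=\|\tilde X_V\|$ are continuous functions of the subspace $\mathcal B$. We write $\beta(\mathcal B)$ for the latter.

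Let $e_1,\dots,e_n$ be the standard basis, and let $\Sigma$ be the unit sphere of $\operatorname{span}(e_1,\dots,e_{d+1})$. For $v\in\Sigma$, put

$$\mathcal B(v)=\operatorname{span}(v,e_{d+2},\dots,e_{d+r}).$$

Since $\mathcal B(-v)=\mathcal B(v)$, this family is parametrized by $\mathbb{RP}^d$. Let $g$ be the smallest gap between two different eigenvalues of $W$.

**Lemma 4.2** *For every $\mu\in(0,1]$ and every $U\in SO(n)$, there is $v\in\Sigma$ with*

$$\beta(U\mathcal B(v))\ge\frac g{3\sqrt{w_{\max}}}.$$

*Proof.* Suppose that there is no such $v$. By Lemma 2.3, write

$$M(Z):=G(Z)^{1/2}ZG(Z)^{1/2}=F(Z)DF(Z)^T .$$

Evaluate $M$ and $F$ at the rotated center for $\mathcal B=U\mathcal B(v)$. Relative to $\mathcal B\oplus\mathcal B^\perp$, the $B$-block of $M$ is $\tilde S_B$ and its $V$-block is $\tilde S_B^{1/2}\tilde X_V$. In particular $\tilde S_B\preceq w_{\max}I$, so the $V$-block has norm less than $g/3$.

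Let $P_{\mathcal B}$ be the orthogonal projector onto $\mathcal B$, and put $A=F^TP_{\mathcal B}F$. This is a continuous family of projectors on $\mathbb{RP}^d$, and

$$\|AD-DA\|=\|P_{\mathcal B}M-MP_{\mathcal B}\|<\sqrt2\,g/3 .$$

Obtain $A_0$ from $A$ by setting to zero the entries $(i,j)$ with $w_i\ne w_j$. Then $\|A-A_0\|<\sqrt2/3<1/2$. So no matrix on the segment from $A$ to $A_0$ has the eigenvalue $1/2$.

It follows that the bundle $\gamma=\operatorname{range}A$ is isomorphic to the spectral bundle of $A_0$ for the eigenvalues above $1/2$. The matrix $A_0$ has one diagonal block for each distinct eigenvalue of $W$. Hence

$$\gamma\cong\gamma_1\oplus\dots\oplus\gamma_s,$$

where each $\gamma_j$ is a subbundle of a trivial bundle of rank at most $d$. Let $\gamma_j'$ be its orthogonal complement in that bundle.

We use three standard facts about the total Stiefel–Whitney class $\operatorname{sw}$ [7, §4]:

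* It is multiplicative on direct sums and equals $1$ on trivial bundles.
* Its degree is at most the rank of the bundle.
* The tautological line bundle on $\mathbb{RP}^d$ has class $1+x$ in $H^*(\mathbb{RP}^d;\mathbb F_2)=\mathbb F_2[x]/(x^{d+1})$.

We have $\operatorname{sw}(\gamma_j)\operatorname{sw}(\gamma_j')=1$. The degrees of the two factors add up to at most $d$, so this identity holds in $\mathbb F_2[x]$ itself. Thus $\operatorname{sw}(\gamma_j)=1$ for every $j$, and $\operatorname{sw}(\gamma)=1$.

On the other hand, $F$ identifies $\gamma$ with the bundle whose fibers are $U\mathcal B(v)$. This is the sum of the tautological line bundle and a trivial bundle, so $\operatorname{sw}(\gamma)=1+x$. We have reached a contradiction. ■

For $r=1$, the last step is the Borsuk–Ulam theorem.

### 4.3 Lower bounds on the error and the derivatives

Probabilities refer to the Haar measure on $SO(n)$. Events involving $\Lambda_k$ will be bounded from inside or outside by Borel sets, so their measurability plays no role.

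**Theorem 4.1** *Let Assumptions 2.2 and 2.3 hold, and let $1\le r\le n-d$. For the problem $(T_r)$,*

$$\Pr\{e_Q(\mu)\ge c\sqrt\mu\}\ge c\,\mu^{d/2}\qquad(0<\mu\le1).\tag{11}$$

*For every $k\ge1$ and all sufficiently large $t$,*

$$\Pr\{K\ge t\}\ge c\,t^{-d},\qquad\Pr\{\Lambda_k\ge t\}\ge c_k\,t^{-d/(2k-1)}.\tag{12}$$

*The constants do not depend on $\Phi$. In particular, $\mathbb E\,K^d=\infty$.*

*Proof.* Put $c_0=g/(6\sqrt{w_{\max}})$. Given $U$, choose $v$ as in Lemma 4.2.

For $v'\in\Sigma$ near $v$, let $R$ be the rotation in the plane of $v$ and $v'$ that takes $v$ to $v'$. If $Q$ represents $U\mathcal B(v)$, then $Q'=URU^TQ$ represents $U\mathcal B(v')$, and $\|Q-Q'\|_2=\|v-v'\|$. By Proposition 4.1, there is a constant $\varepsilon>0$ such that

$$\beta(U\mathcal B(v'))\ge c_0\qquad\text{whenever }\|v'-v\|\le\varepsilon\rho .$$

These $v'$ form a cap of normalized measure at least $c\rho^d$ in $\Sigma$.

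Now average over $U$. For each fixed $v'$, the subspace $U\mathcal B(v')$ is uniformly distributed. Fubini's theorem gives

$$\Pr\{\beta\ge c_0\}\ge c\rho^d .\tag{13}$$

Together with (6), this proves (11). Taking $\mu=(c_0/t)^2$ proves the first bound in (12).

For the second bound, let $f(s)=X_Q(s)-X^*$. By Lemma 2.1, $\|f(s)\|\le C\sqrt s$ on $(0,1]$. On the event in (13), $\|f(\mu)\|\ge c_0\sqrt\mu$. We may assume that $\Lambda_k<\infty$.

The Landau–Kolmogorov inequality on an interval of length $\ell$ states that

$$\sup\|f'\|\le A_k\big(\ell^{-1}\sup\|f\|+\ell^{k-1}\sup\|f^{(k)}\|\big),$$

where $A_k$ depends only on $k$. Apply it on $(0,L\mu]$, with $1\le L\le1/\mu$. We obtain

$$c_0\sqrt\mu\le\mu\sup_{(0,\mu]}\|f'\|\le A_k\big(C\sqrt{\mu/L}+L^{k-1}\mu^k\Lambda_k\big).$$

Fix $L$ so large that $A_kC/\sqrt L\le c_0/2$. For $\mu\le1/L$, the event in (13) then implies $\Lambda_k\ge c_k'\mu^{1/2-k}$. Choosing $\mu$ with $c_k'\mu^{1/2-k}=t$ gives the claim. ■

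## 5 Sharpness: Cholesky paths with diagonal weights

In this section $\Phi=\Phi_3$ and $W=D$, with the $w_i$ in any order. Equation (3) reads $S=\mu G(X)$, where $G(X)=L_X^{-T}DL_X^{-1}$.

### 5.1 The normalized center as a function of a flag

The first lemma is known [1, 15]. We include a proof because we also need the strict inequality for the derivative.

**Lemma 5.1** *We have $H\bullet G'(X)[H]<0$ for $H\ne0$, and Assumption 2.3 holds.*

*Proof.* Let $L=L_X$, and write $H=L(Y+Y^T)L^T$ with $Y$ lower triangular. Then $G'(X)[H]=-L^{-T}(Y^TD+DY)L^{-1}$, and

$$H\bullet G'(X)[H]=-2\operatorname{tr}(DYY^T)-2\sum_iw_iY_{ii}^2<0 .$$

Integration along segments gives (8), and hence uniqueness.

For existence, scale to $\mu=1$ and let $\mathcal P$ be the orthogonal projector onto $\mathcal L$. We must solve

$$(\mathrm{Id}-\mathcal P)(X-X^0)+\mathcal P(G(X)-S^0)=0.\tag{14}$$

The derivative of the left side is nonsingular, since any $H$ in its kernel satisfies $H\in\mathcal L$ and $G'(X)[H]\perp\mathcal L$. Replace $S^0$ by $(1-\tau)G(X^0)+\tau S^0$. For $\tau=0$, the matrix $X^0$ is a solution. The set of $\tau\in[0,1]$ for which a solution exists is open by the implicit function theorem. It is closed by the compactness argument following (7). So it contains $\tau=1$. ■

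Let $E_j$ consist of the first $j$ columns of $I$, and let $\mathcal J=\{j<n:w_j\ne w_{j+1}\}$. Since $L_X$ is lower triangular,

$$G(X)=w_nX^{-1}+\sum_{j\in\mathcal J}(w_j-w_{j+1})\,E_j(E_j^TXE_j)^{-1}E_j^T ,$$

which is the form underlying Chua's weighted barriers [1]. Each summand depends on $E_j$ only through its range.

The formula therefore defines a map $G_{\mathcal E}$ for every flag $\mathcal E=(\mathcal E_j)_{j\in\mathcal J}$ with $\dim\mathcal E_j=j$. For invertible $T$,

$$T^TG_{\mathcal E}(TXT^T)T=G_{T^T\mathcal E}(X).\tag{15}$$

Let $\mathcal E^0$ be the standard flag. We identify a flag with its tuple of orthogonal projectors. The flags then form a compact analytic submanifold $\mathcal F$ of a Euclidean space.

The orthogonal projector onto $\mathcal L_\rho$ is a rational function of $\rho$, bounded for real $\rho\ne0$. It extends analytically to $\rho=0$, and this defines $\mathcal L_0$. By Lemma 5.1, for every $(\rho,\mathcal E)\in[-1,1]\times\mathcal F$, the system (5) together with $\tilde S=G_{\mathcal E}(\tilde X)$ has a unique solution

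$$\Xi(\rho,\mathcal E)=(\tilde X,\tilde S).$$

The implicit function theorem, applied as in (14), shows that $\Xi$ is analytic near the compact set $[-1,1]\times\mathcal F$. Composing it with an analytic retraction onto $\mathcal F$, we extend it to a bounded holomorphic function on a fixed complex neighborhood of that set.

Put $J=\operatorname{diag}(I_r,-I_{n-r})$. Conjugation by $J$ takes $\hat X(\rho),\hat S(\rho),\mathcal L_\rho$ to their values at $-\rho$. Uniqueness gives

$$\Xi(-\rho,J\mathcal E)=J\,\Xi(\rho,\mathcal E)\,J,\tag{16}$$

where $J$ acts on both components. Finally, by (15), the normalized path for the rotation $Q$ is

$$(\tilde X_Q,\tilde S_Q)=\Xi(\rho,\mathcal E(\rho)),\qquad\mathcal E(\rho)=\Omega_\rho Q^T\mathcal E^0 .\tag{17}$$

### 5.2 Upper bounds on the error and the derivatives

Let $\delta=\delta(Q)\in(0,1]$ be the smallest nonzero singular value among the $r\times j$ matrices $E_r^TQ^TE_j$, $j\in\mathcal J$. If all these matrices vanish, put $\delta=1$. Define

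$$\kappa=1+\min_{j\in\mathcal J}|j-r| .$$

**Proposition 5.1** *For every $Q$, the path is analytic in the disc $|\mu|<c\delta^2$, and $K(Q)\le C/\delta$. For the problem $(T_r)$, also $\Lambda_k(Q)\le C_k\delta^{1-2k}$.*

The qualitative statement, analyticity at $\mu=0$, is due to Chua [2].

*Proof.* By the singular value decomposition, each subspace $Q^T\mathcal E_j^0$ has an orthonormal basis

$$\cos\theta_i\,u_i+\sin\theta_i\,u_i',\qquad0\le\theta_i\le\pi/2,$$

with $u_i$ in the $B$-coordinates and $u_i'$ in the $N$-coordinates. The vectors $u_i,u_i'$ that occur with nonzero coefficients are orthonormal. Each $\cos\theta_i$ is either zero or at least $\delta$.

The projector onto $\mathcal E_j(\rho)$ is thus a sum of constant terms $u_i'u_i'^T$ and terms $\pi_i(\rho\tan\theta_i)$, where

$$\pi_i(z)=\frac{(u_i+zu_i')(u_i+zu_i')^T}{1+z^2},\qquad\tan\theta_i\le1/\delta .$$

This defines $\mathcal E(\rho)$ at $\rho=0$ and for complex $\rho$. For real $\rho$ it gives $\mathcal E(-\rho)=J\mathcal E(\rho)$.

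The derivative $\pi_i'$ is bounded on the real line and on the disc $|z|\le1/2$. The function $z\pi_i'(z)$ is bounded on the sector $|\arg z|\le\pi/6$. Hence

$$\|\mathcal E(\rho)-\mathcal E(0)\|\le C|\rho|/\delta\qquad(\rho\text{ real, or }|\rho|\le\delta/2),\tag{18}$$

$$\|\mathcal E(\rho)-\mathcal E(\rho_0)\|\le C|\rho/\rho_0-1|\qquad(\rho_0>0,\ |\rho/\rho_0-1|\le1/4).\tag{19}$$

By (16), the $V$-blocks of $\Xi(0,\mathcal E(0))$ vanish. Since $\Xi$ is Lipschitz, (18) gives $\beta\le C\rho/\delta$. Then (6) gives $K\le C/\delta$.

By (18), the normalized path (17) is holomorphic and uniformly bounded for $|\rho|<c\delta$. By (16), its diagonal blocks are even in $\rho$ and its $V$-blocks are odd. So $X_Q$ and $S_Q$ are even holomorphic functions of $\rho$. They are therefore holomorphic in $\mu$ for $|\mu|<c\delta^2$, with a new constant $c$. By (19), the normalized path is also holomorphic and uniformly bounded on the discs $|\mu/\mu_0-1|<c$, $0<\mu_0\le1$.

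For $(T_r)$, the $B$-block of $X_Q-X^*$ vanishes. Thus $\|X_Q-X^*\|\le C\delta$ on the first disc, and $\|X_Q-X^*\|\le C\sqrt{\mu_0}$ on the others. Apply Cauchy's estimate on the first disc when $\mu_0\le c\delta^2/2$, and on the disc around $\mu_0$ otherwise. In both cases the $k$-th derivative at $\mu_0$ has norm at most $C_k\delta^{1-2k}$. ■

**Lemma 5.2** *For all $\varepsilon>0$, $\Pr\{\delta\le\varepsilon\}\le C\varepsilon^\kappa$.*

*Proof.* We may assume that $\varepsilon<1$. Fix $j\in\mathcal J$, put $q=\min(j,r)$, and let $\sigma(\cdot)$ denote the $q$-th singular value.

Let $Z$ be a standard Gaussian $n\times j$ matrix, with polar decomposition $Z=U(Z^TZ)^{1/2}$. The factor $U$ is distributed as $Q^TE_j$ and is independent of $Z^TZ$. Since $\sigma(E_r^TZ)\le\sigma(E_r^TU)\|Z\|_2$,

$$\Pr\{\sigma(E_r^TU)\le\varepsilon\}\,\Pr\{\|Z\|_2\le1\}\le\Pr\{\sigma(E_r^TZ)\le\varepsilon\}.$$

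Transpose $E_r^TZ$ if necessary so that it has $q$ columns. On the last event, some column is within $\sqrt q\,\varepsilon$ of the span of the others. Each such distance is the norm of a standard Gaussian vector in dimension $|j-r|+1$. The probability is therefore at most $C\varepsilon^{|j-r|+1}$.

Almost surely, $\sigma(E_r^TU)$ is the smallest nonzero singular value of $E_r^TU$. Summing over $j\in\mathcal J$ completes the proof. ■

**Theorem 5.1** *Let $\Phi=\Phi_3$, and let $W$ be a positive diagonal matrix that is not a multiple of $I$. For every problem satisfying Assumption 2.1,*

$$\Pr\{K\ge t\}\le Ct^{-\kappa}\qquad(t>0).$$

*The radius of convergence of the path at $\mu=0$ is less than $\varepsilon$ with probability at most $C\varepsilon^{\kappa/2}$. For the problem $(T_r)$,*

$$\Pr\{\Lambda_k\ge t\}\le C_k\,t^{-\kappa/(2k-1)} .$$

*Consequently, the exponents in Theorem 4.1 are optimal in each of the following cases:*

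*(a) the eigenvalues of $W$ are distinct and $1\le r\le n-1$;*

*(b) $r=1$, with any multiplicities.*

*Proof.* The bounds follow from Proposition 5.1 and Lemma 5.2.

In case (a), $r\in\mathcal J$, so $\kappa=1=d$. In case (b), place an eigenvalue of multiplicity $d$ in the first $d$ diagonal positions. Then $\min\mathcal J=d$, so $\kappa=d$. This matches (12). It also matches (11), because $e_Q(\mu)\ge c\sqrt\mu$ implies $K\ge c/\sqrt\mu$. ■

**Example 5.1** Take $n=2$ and $W=\operatorname{diag}(2,1)$. Rotate $(T_1)$ so that $\mathcal B$ is spanned by $u=(\cos\theta,\sin\theta)^T$, where $0<\theta<\pi/2$. In the rotated basis, the Cholesky center is

$$S=I-(1-\mu s)uu^T,\qquad X=\mu\big(2S^{-1}-e_2e_2^T/S_{22}\big).$$

The constraint $u^TXu=1$ gives

$$s=\frac{z-1+\sqrt{z^2+6z+1}}{2z},\qquad z=\mu\tan^2\theta .$$

Each of these paths is analytic at $\mu=0$. However, the radius of convergence of $s$ is $(3-2\sqrt2)\cot^2\theta$, which has order $\delta^2=\cos^2\theta$ as $\theta\to\pi/2$.

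**Remark 5.1** The spectral hypothesis cannot be dropped. For the AHO map and the problem $(T_r)$, with $W'=Q^TWQ$, the path is

$$S_B=\mu W'_B,\qquad X_N=\mu W'_N,\qquad X_V=2\mu(I+\mu W'_B)^{-1}W'_V .$$

These functions are holomorphic and bounded on $|\mu|\le1/(2w_{\max})$, uniformly in $Q$.

## 6 Conclusion

The $\sqrt\mu$ behavior found in [5, 16] belongs to the whole class of continuous spectral symmetrizations with unique centers. Unless the weight is a multiple of the identity, every member of this class shows it at every $\mu\in(0,1]$ in some basis. A good choice of symmetrization can make these bases rare. In the two cases of Theorem 5.1, none makes them rarer for $(T_r)$, in order of magnitude, than the Cholesky factor does.

Two questions remain open. The probability lower bound is proved for the problems $(T_r)$, and we do not know whether it holds for every strictly complementary problem. Also, when $d\ge2$ and $r\ge2$, the exponents $\kappa$ and $d$ need not agree, and we have not determined the optimal exponent in that range.

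## References

[1] C. B. Chua, *A new notion of weighted centers for semidefinite programming*, SIAM Journal on Optimization **16** (2006), 1092–1109.

[2] C. B. Chua, *Analyticity of weighted central paths and error bounds for semidefinite programming*, Mathematical Programming **115** (2008), 239–271.

[3] M. Halická, *Analyticity of the central path at the boundary point in semidefinite programming*, European Journal of Operational Research **143** (2002), 311–324.

[4] M. Kojima, M. Shida, and S. Shindoh, *Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs*, Mathematical Programming **80** (1998), 129–160.

[5] Z. Lu and R. D. C. Monteiro, *Error bounds and limiting behavior of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$*, SIAM Journal on Optimization **15** (2004), 348–374.

[6] Z. Lu and R. D. C. Monteiro, *Limiting behavior of the Alizadeh–Haeberly–Overton weighted paths in semidefinite programming*, Optimization Methods and Software **22** (2007), 849–870.

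[7] J. W. Milnor and J. D. Stasheff, *Characteristic classes*, Princeton University Press, 1974.

[8] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Mathematical Journal **29** (1962), 341–346.

[9] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[10] R. D. C. Monteiro and P. R. Zanjácomo, *General interior-point maps and existence of weighted paths for nonlinear semidefinite complementarity problems*, Mathematics of Operations Research **25** (2000), 381–399.

[11] M. Preiss and J. Stoer, *Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems*, Mathematical Programming **99** (2004), 499–520.

[12] O. Shisha and B. Mond, *Bounds on differences of means*, in Inequalities (O. Shisha, ed.), Academic Press, 1967, 293–308.

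[13] C.-K. Sim and G. Zhao, *Underlying paths in interior point methods for the monotone semidefinite linear complementarity problem*, Mathematical Programming **110** (2007), 475–499.

[14] J. Stoer and M. Wechs, *Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity*, Mathematical Programming **83** (1998), 403–423.

[15] M. Trnovská, *Existence of weighted interior-point paths in semidefinite programming*, Proceedings of the 15th International Scientific Conference on Mathematical Methods in Economics and Industry, Herľany, 2007.

[16] M. Trnovská and M. Halická, *Limiting behavior and analyticity of weighted central paths in semidefinite programming*, Comenius University, Bratislava, December 2007; available at Optimization Online.
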